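\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ent{\mathbf H}
\newcommand\F{\mathbb F}
\newcommand\cX{\mathcal X}
\newcommand\cY{\mathcal Y}
\newcommand\cZ{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Gruppen secret sharing with short secrets\\
{\normalsize or}\\
how large is large enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $k$ out of $n$ gruppen secret sharing, $n$ people own independent
$s$-bit secrets. Any $k$ of them must be able to compute all secrets, and
fewer than $k$ must learn nothing about an outsider's secret, even when
given all the other secrets. Csirmaz proved that shares need $(n-k)s$ bits,
and attained this bound when $2^s>n(n-k+1)$.

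We show that the bound is attained for {\em every} $s\ge1$ when
$k\le n/11$, for every $s\ge5$ when $k\le n/2$, and for arbitrary $k<n$ as
soon as $s\ge 2\log_2\frac n{n-k}+3$. Thus secrets of constant length suffice
whenever $k/n$ stays away from $1$. The schemes are linear and perfect, and
have no gap between the thresholds; their public parameters come from a
probabilistic existence proof. Some restriction on $s$ is unavoidable: for
$k=n-1$ the bound is attained if and only if $2^s\ge n-1$.
\end{abstract}

\section{Introduction}

Suppose $n$ colleagues want to insure each other against forgetting their
passwords. Besides an $s$-bit password, everyone is willing to store a
share. Any $k$ colleagues together should be able to restore all the
passwords, while a smaller group should learn nothing about a password
which is not theirs. Csirmaz \cite{csirmaz} introduced this problem under
the name {\em gruppen secret sharing}. He showed that every share has at
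least $(n-k)s$ bits, and that this many bits suffice when $s$ is large
enough. His scheme evaluates a polynomial at $n(n-k+1)$ different places of
a field with $2^s$ elements. Whatever the threshold is, the secrets must
therefore be longer than $\log n$ bits. (Here and below $\log$ is in base
$2$.)

Must the secrets really grow with the team?

Experience with a single secret suggests that they must. Shamir's scheme
\cite{shamir} has shares as short as the secret only when the secret has
about $\log n$ bits or more, and no other scheme does much better. For
$1<t<n$, a $t$ out of $n$ threshold scheme for a single bit needs shares of
$\log(n-t+2)$ bits by a result of Kilian and Nisan, and of $\log(t+1)$ bits
by a result of Bogdanov, Guo and Komargodski; see \cite{bgk} for both.
Savings are usually obtained by relaxing the problem.
\begin{enumerate}
\item One can leave a gap between the size of the groups which learn nothing
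and the size of those which learn everything. This allows alphabets of
constant size; see \cite{chen-cramer}, and, with statistical security,
\cite{binary}.
\item One can settle for computational security. Mutual recovery of keys
within a community is treated this way in \cite{anarkey}.
\end{enumerate}
General results on sharing several secrets with unconditional security can
be found in \cite{msss,jackson}. For the gruppen problem we know of no
earlier improvement on the secret length required in \cite{csirmaz}.

We show that in gruppen secret sharing neither relaxation is needed as long
as $k/n$ is bounded away from $1$. Shares of exactly $(n-k)s$ bits are then
possible from a constant secret length on, and for $k\le n/11$ the words
``large enough'' can be deleted altogether. The reason is that the shares
are long even when the secrets are short, so there is room to compute in
large fields. The difficulty is to make full use of the $s$ bits a
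participant knows anyway. We do this with two codes over fields of
consecutive degrees, both obtained from the same polynomial matrix.

Section \ref{sec:defs} contains the definitions and the results. A necessary
condition on the secret length is proved in Section \ref{sec:bound}. Section
\ref{sec:protocol} turns a suitable pair of codes into a scheme, and Section
\ref{sec:codes}, the main part of the argument, finds such a pair. The
numerical bounds are derived in Section \ref{sec:numbers}, where we also say
what remains open. Section \ref{sec:use} comments on setting up and using the
schemes.

\section{Optimal schemes for short secrets}\label{sec:defs}

The participants are $1,\dots,n$. Throughout the paper $1\le k<n$, $s\ge1$,
and
$$
   r=n-k,\qquad q=2^s,\qquad \F=\mbox{the field with $q$ elements}.
$$
Participant $i$ has the secret $S_i\in\F$. The secrets are independent and
uniform, and $S=(S_1,\dots,S_n)$. From $S$ and some randomness the dealer
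computes the shares $Y_1,\dots,Y_n$. For a set $G$ of participants $Y_G$
denotes $(Y_i:i\in G)$, and similarly for other variables.

\begin{definition}
A $k$ out of $n$ gruppen secret sharing scheme is {\em sound} if any $k$ of
the pairs $(S_i,Y_i)$ determine $S$. It is {\em perfect} if, whenever
$|G|\le k-1$ and $i\notin G$, the secret $S_i$ is independent of the joint
value of $Y_G$ and $(S_j:j\ne i)$.
\end{definition}

By \cite[Theorem 3]{csirmaz}, every share of a sound and perfect scheme has
entropy at least $rs$. We ask for schemes which meet this bound exactly.

\begin{definition}
A scheme is {\em optimal} if it is sound and perfect, and each share takes
at most $2^{rs}$ values. It is {\em linear} if the shares are vectors over
$\F$, and $(S,Y_1,\dots,Y_n)$ is uniformly distributed on an $\F$-linear
space.
\end{definition}

\begin{theorem}\label{thm:main}
Consider $k$ out of $n$ gruppen secret sharing with $s$-bit secrets.

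a) If there is an optimal scheme, linear or not, then $(n-k)s\ge\log k$.

b) If $2^s\ge n-1$, then there is an optimal linear scheme.

c) There is an optimal linear scheme also when
\begin{equation}\label{eq:main}
   \Big\lceil\frac{n-k}2\Big\rceil\, s\ \ge\ \log\binom nk+\log k .
\end{equation}
\end{theorem}

Part c) is the main result. The following consequences are easier to read.

\begin{corollary}\label{cor:main}
a) If $k\le n/11$, then an optimal linear scheme exists for every $s\ge1$.

b) For any $k<n$ an optimal linear scheme exists whenever
$$
   s\ge 2\log\frac n{n-k}+3 .
$$
In particular, $s\ge5$ suffices for all $k\le n/2$.

c) For $k=n-1$ an optimal scheme exists if and only if $2^s\ge n-1$.
\end{corollary}

Before turning to the proofs, let us look at $n=3$ and $k=2$, where the
interpolation scheme of \cite{csirmaz} needs $s\ge3$. Here one-bit secrets
can be handled as well. The dealer tosses a coin $\rho$ and hands out
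$$
   Y_1=\rho\oplus S_2,\qquad Y_2=\rho\oplus S_3,\qquad Y_3=\rho\oplus S_1 .
$$
The first two participants find $\rho$ from $Y_1$ and $S_2$, and then read
$S_3$ from $Y_2$. The other pairs act in the same way. A single share is a
random bit, no matter what the secrets are.

All our schemes have this last property:
\begin{itemize}
\item[$(*)$] for each fixed value of $S$, any $k-1$ shares are independent
and uniform on their alphabets.
\end{itemize}
It says that $k-1$ shares are independent of all the secrets together, so a
scheme satisfying $(*)$ is perfect.

For $k=1$ the theorem is trivial, as everyone can be given the other $n-1$
secrets. In its proof we assume $k\ge2$.

\section{Secrets cannot be too short}\label{sec:bound}

In this section we prove part a) of Theorem \ref{thm:main}. For $k\le n-2$
it also follows from \cite{bgk}, since fixing all secrets but one leaves a
$k$ out of $n-1$ threshold scheme. We need it for $k=n-1$ as well, and give
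a direct argument. Informally, an optimal scheme has no bit to spare, so once
the secrets are fixed, any $k-1$ shares can be prescribed freely and
determine the rest. The shares then form an error correcting code, and the
sphere packing bound applies.

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
Let $Q=2^{rs}$ and $X_i=(S_i,Y_i)$, and write $\ent$ for the Shannon entropy.
Take any $G$ with $k-1$ elements. There are $r+1$ participants outside $G$.
By perfectness and the chain rule $\ent(S\mid X_G)=(r+1)s$, that is, their
secrets are jointly independent of $X_G$. If $i\notin G$, then $X_G$ and
$X_i$ determine $S$. Computing the mutual information of $S$ and $X_i$ given
$X_G$ in two ways, we get
$$
   (r+1)s=\ent(X_i\mid X_G)-\ent(X_i\mid X_G,S).
$$
As $X_i$ takes at most $2^{(r+1)s}$ values, this forces
$$
   \ent(X_i\mid X_G)=(r+1)s \quad\mbox{and}\quad \ent(X_i\mid X_G,S)=0 .
$$
The first equality holds for all such $G$ and $i$, so any $k$ of the $X_i$
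are independent, and each is uniform on $qQ$ values. Hence $(S,Y_G)$ is
uniform on $q^nQ^{k-1}$ values. By the second equality it determines all the
shares.

Now fix the value of $S$, and collect the vectors $(Y_1,\dots,Y_{k+1})$ which
occur with positive probability. There are $Q^{k-1}$ of them. Two different
ones agree in at most $k-2$ places, so they differ in at least three. The
Hamming balls of radius one around them are disjoint, therefore
$$
   Q^{k-1}\big(1+(k+1)(Q-1)\big)\le Q^{k+1} .
$$
This gives $k+1\le Q+1$, as claimed.
\end{proof}

\section{A protocol from two codes}\label{sec:protocol}

\begin{definition}
Let $W$ be a finite vector space over $\F$. A {\em $t$-MDS code over $W$} is
an $\F$-linear subspace of $W^n$ whose projection to any $t$ coordinates is a
bijection onto $W^t$.
\end{definition}

Such a code has dimension $t\dim W$. (Dimensions are over $\F$ unless stated
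otherwise.) The standard example is the following. If $W$ is an extension
field of $\F$, and an $(n-t)\times n$ matrix over $W$ has no vanishing
maximal minor, then its kernel is a $t$-MDS code.

In our protocol the secret of participant $i$ is one coordinate of a vector
$x_i$, and the remaining coordinates are part of the share. One code hides
these remaining coordinates. A second code lets $k$ participants complete
their vectors to the whole word $(x_1,\dots,x_n)$, provided they know which
coset of the code it lies in. This coset is distributed by Shamir's method.
Sending only a coset to a receiver who has side information is an old idea,
see \cite{wyner}. The next lemma gives a condition under which the two parts
of the share add up to exactly $rs$ bits.

\begin{lemma}\label{lemma:protocol}
Let $0\le a<r$ with $q^{r-a}\ge n$. Let $W$ be a vector space of dimension
$a+1$, and $U$ a subspace of dimension $a$. Suppose that $\cX$ is a $k$-MDS
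code over $W$, that $\cY$ is a $(k-1)$-MDS code over $U$, and that
\begin{equation}\label{eq:nested}
   \cX\cap U^n\subseteq\cY .
\end{equation}
Then there is an optimal linear scheme which satisfies $(*)$.
\end{lemma}

\begin{proof}
Fix a linear map $\tau:W\to\F$ with kernel $U$, and a vector $w$ with
$\tau(w)=1$. If $x\in\cX$, $y\in\cY$ and $x+y\in U^n$, then $x\in U^n$, and
so $x\in\cY$ by (\ref{eq:nested}). Thus the subspaces $(\cX+\cY)/\cY$ and
$U^n/\cY$ of $W^n/\cY$ meet trivially. Extend the first one to a complement
$\cZ/\cY$ of the second one. Then
$$
   \cX+\cY\subseteq\cZ,\qquad \cZ\cap U^n=\cY,\qquad \cZ+U^n=W^n .
$$
Applying $\tau$ in every coordinate maps $\cZ$ onto $\F^n$ with kernel $\cY$.
Consequently
$$
   \dim\cZ/\cX=n+(k-1)a-k(a+1)=r-a .
$$
Let $E$ be the extension field of $\F$ of degree $r-a$, and let
$\sigma:\cZ\to E$ be an $\F$-linear map with kernel $\cX$. Since $|E|\ge n$,
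we can fix different elements $\beta_1,\dots,\beta_n$ of $E$. All these data
are public.

Given the secrets, the dealer picks $x\in\cZ$ uniformly among the words with
$\tau(x_i)=S_i$ for all $i$. Then she picks a polynomial $f\in E[t]$ of
degree at most $k-1$ whose coefficient at $t^{k-1}$ is $\sigma(x)$, and whose
other coefficients are fresh, independent and uniform. The share of
participant $i$ is
$$
   Y_i=\big(x_i-S_iw,\ f(\beta_i)\big)\in U\times E .
$$
It consists of $a+(r-a)=r$ elements of $\F$. The pair $(x,f)$ is uniform on
an $\F$-linear space, and the secrets and shares are linear functions of it,
so the scheme is linear.

Any $k$ participants can interpolate $f$. They learn $\sigma(x)$, and with it
the coset $x+\cX$. Each of them also knows $x_i$, from the share and the
secret. As $\cX$ is $k$-MDS, only one word of the coset has these $k$
coordinates. They find $x$, and hence all the secrets. The scheme is sound.

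Finally fix $S$, and let $|G|=k-1$. The word $x$ is uniform on a coset of
$\cY$, and $\cY$ projects bijectively onto $U^G$. Thus
$(x_i-S_iw:i\in G)$ is uniform on $U^G$. For each fixed $x$, the $k-1$ free
coefficients of $f$ make $(f(\beta_i):i\in G)$ uniform on $E^G$. This proves
$(*)$.
\end{proof}

The degenerate case $a=0$ already improves the field size of \cite{csirmaz}.

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
We have $n\le q+1$. If $r\ge2$, then $q^r\ge n$, and we use Lemma
\ref{lemma:protocol} with $a=0$, $W=\F$, $U=\{0\}$ and $\cY=\{0\}$. For $\cX$
take an extended Reed--Solomon code: for each polynomial over $\F$ of degree
at most $k-1$ list its $q$ values and its coefficient of degree $k-1$, and
keep the first $n$ of these $q+1$ coordinates.

If $r=1$, choose pairwise linearly independent vectors
$v_1,\dots,v_n\in\F^2$, and complete each $v_i$ to a basis $u_i,v_i$. The
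dealer picks $(Y_1,\dots,Y_n)\in\F^n$ uniformly among the solutions of
$$
   \sum_{i=1}^n (S_iu_i+Y_iv_i)=0 .
$$
The participants other than $i$ can compute $S_iu_i+Y_iv_i$, and from it
$S_i$. For fixed secrets, any values of any $n-2=k-1$ shares extend to
exactly one solution, so $(*)$ holds.
\end{proof}

\section{Where to find the codes}\label{sec:codes}

We now prove part c) of Theorem \ref{thm:main}. By part b) we may assume
$q<n-1$. Put
$$
   d=\lceil r/2\rceil-1,\qquad a=r-d,
$$
so that $d<a$ and $2(d+1)\le r+1$. Condition (\ref{eq:main}) reads
\begin{equation}\label{eq:size}
   q^{d+1}\ge k\binom nk .
\end{equation}
As $2\le k\le n-1$, the right hand side is $n\binom{n-1}{k-1}\ge n(n-1)$.
Thus $q^{r-a}=q^d>n$, and in particular $d\ge1$ and $a<r$, as Lemma
\ref{lemma:protocol} requires.

Fields of size $q^a$ and $q^{a+1}$ have plenty of MDS codes. The trouble is
(\ref{eq:nested}), which connects codes over two fields with no common
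subfield larger than $\F$. We connect them through polynomials. Let
$$
   W=\{g\in\F[z]:\deg g\le a\},\qquad U=\{g\in\F[z]:\deg g<a\},
$$
and pick irreducible polynomials $p$ and $p'$ of degree $a$ and $a+1$,
respectively. Taking residues identifies $U$ with the field $L=\F[z]/(p)$,
and $W$ with the field $L'=\F[z]/(p')$. Both codes will come from a single
matrix whose entries have degree at most one. Multiplying an element of $U$
by such an entry does not lead out of $W$, so no reduction modulo $p'$ takes
place. This is what will give (\ref{eq:nested}).

Parity checks taken modulo a polynomial are familiar from array codes
\cite{blaum-roth}. We find our matrix by a union bound in the manner of
Gilbert and Varshamov. Over a small field a random square matrix is singular
with constant probability, which is far too much for this purpose. A random
matrix of linear polynomials behaves better. The first half of the next proof
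is a classical step in Kronecker's theory of matrix pencils, see
\cite[Chapter XII]{gantmacher}.

\begin{lemma}\label{lemma:pencil}
Let $A$ and $B$ be independent, uniformly random $d\times d$ matrices over
$\F$. The probability that $\det(A+zB)$ is the zero polynomial is at most
$dq^{-d}/(q-1)$.
\end{lemma}

\begin{proof}
If the determinant is zero, then $(A+zB)v=0$ for some nonzero polynomial
vector $v=v_0+v_1z+\dots+v_jz^j$ with $v_i\in\F^d$. Choose $j$ to be minimal.
Then $v_0\ne0$, for otherwise we could divide by $z$. Setting $v_i=0$ for
$i<0$ and for $i>j$, we have
\begin{equation}\label{eq:chain}
   Av_i+Bv_{i-1}=0\quad\mbox{for every integer $i$.}
\end{equation}

We claim that $v_0,\dots,v_j$ are linearly independent. Suppose that
$c_0v_0+\dots+c_mv_m=0$, where $m\le j$ and $c_m\ne0$. The vectors
$$
   u_\ell=\sum_{i=0}^m c_iv_{\ell-m+i}
$$
satisfy $Au_\ell+Bu_{\ell-1}=0$ for every $\ell$. Also $u_{-1}=0$, $u_m=0$,
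and $u_0=c_mv_0\ne0$. Thus $m\ge1$, and $u_0+u_1z+\dots+u_{m-1}z^{m-1}$ is a
nonzero vector in the kernel of $A+zB$ of degree less than $j$. This
contradiction proves the claim. In particular, $j\le d-1$.

Now fix linearly independent vectors $v_0,\dots,v_j$. Their $2(j+1)$ images
$Av_i$ and $Bv_i$ are independent and uniform in $\F^d$. Equations
(\ref{eq:chain}) require $Bv_j=0$, and prescribe $Av_0,\dots,Av_j$ once $B$
is known. So they hold with probability $q^{-d(j+2)}$. Up to a common nonzero
scalar factor there are at most $q^{d(j+1)}/(q-1)$ such sequences of vectors.
Each of the $d$ possible values of $j$ therefore contributes at most
$q^{-d}/(q-1)$.
\end{proof}

\begin{lemma}\label{lemma:matrix}
There are $d\times n$ matrices $A$, $B$, and an $(a+1)\times n$ matrix $C$
over $\F$ such that every maximal minor of the $(r+1)\times n$ matrix
$$
   M=\begin{pmatrix}A+zB\\ C\end{pmatrix}
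$$
is a nonzero polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
The degree bound is automatic, as $z$ occurs in $d$ rows only. Choose $A$,
$B$ and $C$ uniformly and independently. Fix a set $T$ of $r+1$ columns, and
indicate the restriction to these columns by a subscript. The rows of $C_T$
are dependent with probability at most
$$
   \frac{q^{a+1}-1}{q-1}\,q^{-(r+1)}<\frac{q^{-d}}{q-1} .
$$
Suppose they are independent. Then there is an invertible matrix $N$ over
$\F$, depending on $C_T$ only, such that $C_TN=(0\ \ I)$, where the zero
block has $d$ columns. Let $A'$ and $B'$ consist of the first $d$ columns of
$A_TN$ and $B_TN$. Given $C$, they are independent and uniform, and
$$
   \det M_T\cdot\det N=\det(A'+zB') .
$$
By Lemma \ref{lemma:pencil}, the total probability of $\det M_T=0$ is less
than
$$
   \frac{d+1}{(q-1)q^d}\le\frac{2(d+1)}{q^{d+1}}\le\frac{r+1}{q^{d+1}} .
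$$
There are $\binom n{r+1}=\frac k{r+1}\binom nk$ choices for $T$. So the
probability that some maximal minor vanishes is less than
$k\binom nk/q^{d+1}$, which is at most $1$ by (\ref{eq:size}).
\end{proof}

Fix such a matrix $M$. Since $d<a$, its maximal minors are divisible neither
by $p$ nor by $p'$. Thus the kernel of $M$ is a $(k-1)$-MDS code over both
$L$ and $L'$. The first of these will be $\cY$. The second one has to be
enlarged by one dimension over $L'$ without acquiring new words in $U^n$. We
use the following vector for this.

\begin{lemma}\label{lemma:vector}
There is a vector $\gamma\in(L')^{r+1}$ such that
\begin{enumerate}
\item $\gamma$ is not in the $L'$-span of any $r$ columns of $M$;
\item the last $a+1$ entries of $\gamma$ form a basis of $L'$ over $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma$ uniformly. Any $r$ columns of $M$ span a hyperplane over
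$L'$. Using $a+1\ge d+2$ and (\ref{eq:size}), the first property fails with
probability at most
$$
   \binom nr q^{-(a+1)}\le\binom nk q^{-(d+2)}\le\frac1{kq}\le\frac14 .
$$
The second property holds with probability
$$
   \prod_{j=1}^{a+1}(1-q^{-j})\ge
   \frac12\Big(1-\sum_{j=2}^{a+1}2^{-j}\Big)>\frac14 .
$$
So some $\gamma$ has both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} c)]
Define
\begin{align*}
  \cY&=\{y\in U^n: My\equiv0 \pmod p\},\\
  \cX&=\{x\in W^n: Mx\equiv\mu\gamma \pmod{p'}\ \mbox{ for some $\mu\in L'$}\}.
\end{align*}
We have seen that $\cY$ is a $(k-1)$-MDS code over $U$. The space $\cX$ is
the kernel of the map from $(L')^n$ to $(L')^{r+1}/L'\gamma$ induced by $M$.
This quotient has dimension $r$ over $L'$. By the first property of $\gamma$,
any $r$ columns of $M$ remain independent in it. Therefore $\cX$ is a $k$-MDS
code over $W$.

It remains to check (\ref{eq:nested}). Let $x\in\cX\cap U^n$, and compute
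$Mx$ in $\F[z]$. Its entries have degree at most $a$, so they are their own
residues modulo $p'$, and $Mx=\mu\gamma$ holds in $W^{r+1}=(L')^{r+1}$. The
last $a+1$ entries of $Mx$ are those of $Cx$. They lie in $U$, because $C$ is
a constant matrix. If $\mu\ne0$, then the last $a+1$ entries of $\mu\gamma$
are linearly independent over $\F$ by the second property of $\gamma$. This
is impossible, as $\dim U=a$. Hence $\mu=0$, and $Mx=0$ holds in $\F[z]$
itself. Then it also holds modulo $p$, that is, $x\in\cY$.

All assumptions of Lemma \ref{lemma:protocol} are satisfied, and the lemma
provides the scheme.
\end{proof}

\section{How large is large enough}\label{sec:numbers}

\begin{proof}[Proof of Corollary \ref{cor:main}]
a) By Theorem \ref{thm:main} c) it is enough to show that
$k\binom nk\le2^{(n-k)/2}$ for $n\ge11k$. In this range, increasing $n$ by
one multiplies the left hand side by $(n+1)/(n+1-k)\le1.1$, and the right
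hand side by $\sqrt2$. So we may assume $n=11k$, when the right hand side is
$32^k$. We use the standard estimate
$$
   \binom nk\le\sqrt{\frac n{2\pi k(n-k)}}\cdot\frac{n^n}{k^k(n-k)^{n-k}},
$$
see \cite[Chapter 10, Lemma 7]{ms}. As $11/(20\pi)<1/4$ and
$11^{11}/10^{10}<29$, it gives $k\binom{11k}k<\frac12\sqrt k\cdot29^k$. This
is less than $32^k$, since
$$
   (32/29)^k\ge1+k/10\ge2\sqrt{k/10}>\tfrac12\sqrt k .
$$

b) The assumption is $q\ge8(n/r)^2$. If $q\ge n-1$, then Theorem
\ref{thm:main} b) applies. Otherwise $8(n/r)^2<n$, that is, $n<r^2/8$. Using
$r!\ge(r/e)^r$ we get
$$
   k\binom nk=\frac{n(n-1)\cdots(n-r)}{r!}
   \le\frac{n^{r+1}}{r!}\,e^{-r(r+1)/(2n)}
   \le\Big(\frac{en}r\Big)^{r}\,\frac{r^2}{8e^4} .
$$
Let $c=\ln(\sqrt8/e)$; then $c>0.039$. From $e^x\ge ex$ with $x=cr/2$, and
from $8e^4>400$, we have
$$
   \Big(\frac{\sqrt8}e\Big)^{r}=e^{cr}\ge\Big(\frac{ecr}2\Big)^2
   >\frac{r^2}{400}>\frac{r^2}{8e^4} .
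$$
Therefore $k\binom nk\le(\sqrt8\,n/r)^r\le q^{r/2}$, and (\ref{eq:main})
holds.

c) For $k=n-1$ the conditions in parts a) and b) of Theorem \ref{thm:main}
coincide.
\end{proof}

Let $s_0(n,k)$ be the least positive integer such that optimal schemes exist
for all $s\ge s_0(n,k)$. We have proved that
$$
   \max\Big\{1,\ \frac{\log k}{n-k}\Big\}\ \le\ s_0(n,k)\ \le\
   \Big\lceil2\log\frac n{n-k}\Big\rceil+3 .
$$
The two sides have the same order of magnitude when $n-k$ is bounded, and
also when $n-k$ is at least a fixed fraction of $n$. The exact value is $1$
for $k\le n/11$, and it is $\lceil\log(n-1)\rceil$ for $k=n-1\ge2$. We have
not determined the order of $s_0(n,k)$ in the intermediate range. For
example, we do not know whether it stays bounded when $n-k$ is about
$\sqrt n$.

\section{Setting up and using the schemes}\label{sec:use}

The schemes of Theorem \ref{thm:main} b) are explicit. Those of Section
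\ref{sec:codes} depend on $M$ and $\gamma$, which are public and have to be
chosen only once. Draw $A$, $B$, $C$ uniformly, and draw $\gamma$ uniformly
among the vectors with the second property of Lemma \ref{lemma:vector}. By
the estimates in the proofs of Lemmas \ref{lemma:matrix} and
\ref{lemma:vector}, this choice is bad with probability at most
$2k\binom nk/q^{d+1}$. After a good choice, soundness and perfectness hold
without any error. We do not know an efficient deterministic way to make a
good choice.

Two procedures from \cite{csirmaz} carry over. In a linear scheme any secret
can be written as a sum of $k$ terms, one computed by each member of a given
$k$-element group. This is all that is needed to run the recovery protocol
described there, in which the terms are masked by random elements adding up
to zero.

Participants who follow the protocol can also do without the dealer. Each
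participant $i$ plays the dealer for the vector which has $S_i$ at position
$i$ and zeros elsewhere, and everyone adds up the shares received. By
linearity the sums have the right distribution. By $(*)$, what $k-1$
participants receive from the others is uniformly distributed whatever the
secrets are, so the set-up tells them nothing.

\end{document}
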